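# Constructing a Chain Event Graph without Storing its Staged Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chain Event Graph (CEG) can be exponentially smaller than its staged tree, yet the backward algorithm of Shenvi and Smith (2020) starts by holding the whole tree. We determine how far this memory requirement can be lowered when the tree is read sequentially. The answer depends on how the vertices are named. If they are numbered, any randomised algorithm that makes $p$ passes over a tree with $n$ situations needs $\Omega(n/p)$ bits, whatever its stopping criterion, even when the CEG has $O(\log n)$ vertices. This bound is tight for the trees used to prove it. If the vertices are named by their histories, one pass in an arbitrary order is enough. For bounded out-degree, depth $m$ and a given bound $w$ on the width of the CEG, our randomised forward algorithm uses $O(mw\log(mw))$ bits and polynomial time. We show that $\Omega(mw\log w)$ bits are needed merely to count the vertices of the CEG. The algorithm covers non-stratified trees. It also builds the minimal acyclic automaton of an unsorted word list, for which the efficient one-pass methods known to us need memory at least quadratic in $w$.

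## 1. Introduction

Many processes have a very large number of possible histories but few distinct futures. A staged tree has a vertex for each history, whereas a Chain Event Graph (CEG) has a vertex for each future (Smith and Anderson, 2008). A binary process with $m$ steps may therefore have a tree with $2^m$ leaves and a CEG with about $m$ vertices.

Model selection for CEGs returns a partition of the situations of the tree into stages (Freeman and Smith, 2011), and the CEG must then be computed. Silander and Leong (2013) do this for stratified trees. Shenvi and Smith (2020) treat general staged trees by merging vertices from the leaves towards the root, and give a criterion for stopping early. Stopping early saves time. It does not save memory, since the first graph in their sequence is the entire tree.

We ask whether another algorithm could read the tree from a file and use memory comparable to the size of the CEG. There are two natural formats for such a file. In one, the vertices are numbered and the edges are triples $(v,v',l)$, as in Shenvi and Smith (2020). In the other, a vertex is named by the events leading to it, as in the dictionaries of the `cegpy` package (Walley et al., 2022). The file need not be conveniently sorted: a list written stage by stage, for instance, scatters the vertices of each subtree.

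We prove three results.

1. For numbered vertices, the product of memory and passes must be linear in the size of the tree. This holds even for checking one fixed CEG in which only one stage splits into two positions.
2. For vertices named by histories, the CEG can be constructed in one pass, in any order, with memory nearly linear in its depth times its width.
3. This memory is optimal up to a constant factor when the depth is polynomial in the width.

Section 2 sets out the notation and the two formats. Section 3 gives the lower bound for numbered vertices. Section 4 presents the algorithm, states its optimality and compares it with earlier work. Section 5 discusses limitations. The theorems are proved in Appendix A.

## 2. Notation and Preliminaries

An *event tree* is a finite rooted tree in which the edges leaving a vertex have distinct labels from $[d]=\{1,\dots,d\}$. Its non-leaf vertices are *situations*, and $n$ denotes their number. A *staged tree* $\mathcal S$ is an event tree with coloured situations, where situations of one colour have the same set of outgoing labels. The colour classes are the *stages*. Labels may be numbered separately within each stage, so $d$ can be taken to be the largest out-degree. We reserve one further colour for the leaves and take all colours from $[k]$. The depth of the tree is at most $m$.

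Two situations are in the same *position* if their rooted subtrees are isomorphic by a map preserving labels and colours. The CEG $\mathcal C$ has one vertex for each position and one *sink* for all the leaves.

It is convenient to restate this using words. The *history* of a vertex is the word of labels on the path to it from the root. The empty word is $\varepsilon$. Let $\chi(x)$ be the colour of the vertex with history $x$, and let $\chi(x)=0$ if there is no such vertex. For a function $\varphi$ on words and a word $u$, the *residual* $\varphi_u$ is defined by $\varphi_u(x)=\varphi(ux)$. Then $\chi_u$ describes exactly the subtree at $u$, which gives the following equivalent definition.

**Definition 1 (Chain Event Graph).** The vertices of $\mathcal C$ are the distinct non-zero residuals of $\chi$, and its root is $\chi$. A vertex $q$ has colour $q(\varepsilon)$. It has an edge $(q,q_l,l)$ for each label $l$ with $q_l\neq0$.

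Let $D_i$ be the set of vertices of $\mathcal C$ whose shortest path from the root has $i$ edges, and put $w_i=|D_i|$. The *width* of $\mathcal C$ is $\max_i w_i$. In a non-stratified tree a position may contain situations at many depths. It is still counted only once, so $\sum_i w_i=|V(\mathcal C)|$.

**Example 1.** For $m\ge4$, let $\mathcal S^*_m$ be the following staging of the complete binary tree of depth $m$. Each of the depths $0,\dots,m-2$ is one stage. A situation at depth $m-1$ is red if its history ends in $11$, and blue otherwise. Thus the last event depends only on whether the two before it both had outcome 1.

There are $n=2^m-1$ situations and $m+1$ stages. The stage at depth $m-2$ splits into two positions according to the last label, and every other stage is a position. So the CEG $\mathcal C^*_m$ has $m+3$ vertices.

We consider two ways of listing a staged tree.

- A **numbered listing** has one record for each situation. The record gives its number $v$, its colour and its outgoing edges $(v,v',l)$. Vertices are numbered consecutively, and the root has number 1.
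- A **history listing** has exactly one record $(x,\chi(x))$ for each vertex, in an arbitrary order.

In a *pass*, an algorithm reads the records one after another. Its *memory* is the number of bits it holds apart from the listing. The bounds $m$, $d$ and $k$ are known in advance.

### 2.1 Why not just Merge as We Read?

If the records come in depth-first order, each finished subtree can be compared with the positions already found and then discarded. Only the CEG and one unfinished path need to be kept. This is the principle of the sorted algorithm of Daciuk et al. (2000).

For an arbitrary order, one might keep a merged graph of the records seen so far, as in their unsorted algorithm. However, any $\lfloor n/2\rfloor$ of the $n$ situations might come first. A memory state from which the records seen so far can be recovered therefore needs

$$\log_2\binom{n}{\lfloor n/2\rfloor}=n-O(\log n)$$

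bits in the worst case, even for $\mathcal S^*_m$. The finished CEG determines the staged tree, but an algorithm with small memory must be unable to recover its input part of the way through.

## 3. A Lower Bound for Numbered Listings

Call a numbered listing *regular* if:

- the tree is complete and binary, with at most two stages at each depth and $k\le 2m+1$;
- the children of vertex $v$ are numbered $2v$ and $2v+1$;
- the records appear in numerical order, and hence level by level.

The only freedom in the numbering is which child of each situation has the even number.

A backward algorithm works from the leaves and modifies the graph as it goes. To allow for this, our lower bound lets each pass run in either direction. It also lets the algorithm overwrite the record it is reading with a string of any length, to be read on the next pass. The proof is in Appendix A.1.

**Theorem 1 (Numbered listings).** *Let $m\ge4$ and $n=2^m-1$. Consider regular listings of staged trees of depth $m$ whose CEG has at most $2m+1$ vertices.*

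1. *Suppose a randomised algorithm with $p$ passes and $M$ bits of memory decides whether the CEG is $\mathcal C^*_m$, with error probability at most $1/3$. Then $pM=\Omega(n)$. The same holds for computing the number of vertices of the CEG.*
2. *For every $p\ge1$, a deterministic algorithm constructs the CEG with $p$ read-only passes and $O(n/p+m\log m)$ bits.*

So the memory required is $\Theta(n/p)$ for all $p\le n/(m\log m)$. In particular, an algorithm that makes one pass for each level needs $\Omega(n/\log n)$ bits to produce a graph with $O(\log n)$ vertices.

**Example 1 (Continued).** The one split stage of $\mathcal C^*_m$ is essential. Suppose every stage of a given CEG is a position, so that it is *simple* (see Leonelli and Varando, 2022). The colour of a situation then predicts the colours of its children. A listing has this CEG exactly when every record has a valid colour and label set, and the predicted pairs (situation number, colour), including the root's, form the same multiset as the listed pairs. A standard fingerprint tests this in one pass, with $O(\log n)$ bits beyond the given CEG when $d$ is bounded.

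## 4. A Forward Algorithm to Construct a CEG

For history listings we keep a small number of random linear combinations of the values of $\chi$. After the pass we recover the CEG from the root towards the sink.

The direction matters. Once the first $i$ levels of the CEG are known, we know which histories of length $i$ lead to each vertex of $D_i$, although we do not yet know what follows those vertices. A sum over exponentially many histories then becomes a linear equation in only $w_i$ unknowns, with coefficients that we can compute.

The algorithm is given an error bound $0<\delta\le1/2$ and positive integers $b_0,\dots,b_m$, where $b_i$ is a *budget* for $w_i$. Put

$$B=b_0+\dots+b_m,\qquad K=dkB/\delta .$$

**Step 1: Initialisation.** Choose a prime $P$ with $3K^3<P\le6K^3$, and work in the field $\mathbb F=\mathbb F_P$. Draw $r,z,t$ independently and uniformly from $(\mathbb F\setminus\{0\})^m$. For such a vector $y$ and a word $u=u_1\cdots u_i$, write $y^u=y_1^{u_1}\cdots y_i^{u_i}$. Define the *fingerprint* and the *signature* of a residual $q$ by

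$$\beta(q)=\sum_v q(v)\,r^v,\qquad \sigma(q)=\big(q(\varepsilon),\beta(q_1),\dots,\beta(q_d)\big).$$

The coordinates of a signature are numbered $0,\dots,d$. The zero residual has fingerprint and signature zero.

**Step 2: Accumulation.** During the pass, compute the vectors

$$Y_{i,a}=\sum_{u\in[d]^i}z^u\,(t^u)^a\,\sigma(\chi_u),\qquad 0\le i\le m,\quad 0\le a<b_i. \tag{1}$$

These are linear in $\chi$. Starting from zero, a record $(x,c)$ makes the following additions, for every $a$ in range.

1. Add $c\,z^x(t^x)^a$ to coordinate $0$ of $Y_{|x|,a}$.
2. For each way of writing $x=ulv$ with $l$ a single label, add $c\,r^v z^u(t^u)^a$ to coordinate $l$ of $Y_{|u|,a}$.

**Step 3: Reconstruction.** For a vertex $q$ of $\mathcal C$, let

$$\alpha_{i,a}(q)=\sum_{u\in[d]^i:\ \chi_u=q}z^u(t^u)^a .$$

Then $\alpha_{0,a}$ is 1 at the root and 0 elsewhere, and

$$\alpha_{j,a}(q')=\sum_{(q,q',l)\in E(\mathcal C)}\alpha_{j-1,a}(q)\,(z_jt_j^a)^l. \tag{2}$$

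Start with $D_0$ containing only the root. For $i=0,1,\dots,m$, proceed as follows.

1. Using (2) on the edges already found to obtain the coefficients, solve
$$\sum_{q\in D_i}\alpha_{i,a}(q)\,\sigma(q)=Y_{i,a}-\sum_{q\in D_0\cup\dots\cup D_{i-1}}\alpha_{i,a}(q)\,\sigma(q),\qquad 0\le a<w_i, \tag{3}$$
for the signatures of the vertices in $D_i$. Report failure if the system is singular.
2. Give each $q\in D_i$ the colour $\sigma(q)_0$. For each label $l$ with $\sigma(q)_l\ne0$, draw an edge labelled $l$ from $q$ to the vertex *named* $\sigma(q)_l$. If no vertex has that name, create one and put it in $D_{i+1}$. The root has no name.
3. If $i=m$ or $D_{i+1}$ is empty, return the graph. Otherwise, if $|D_{i+1}|>b_{i+1}$, stop and report that budget $i+1$ is exceeded.

The following theorem is proved in Appendix A.2. It makes no assumption that the tree is stratified or that the budgets are adequate.

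**Theorem 2 (One-pass construction).** *For every history listing, the following holds with probability at least $1-\delta$. If $w_i\le b_i$ for all $i$, the algorithm returns the CEG. Otherwise it reports the least $i$ with $w_i>b_i$.*

*The algorithm can be implemented with one read-only pass and $O(dB\log K)$ bits of memory, including the reconstruction. Its running time is $L\,(\log K)^{O(1)}+K^{O(1)}$, where $L=\sum_x(|x|+1)$ is the total length of the records.*

Take $d$ and $\delta$ constant, $b_i=w$ for all $i$, and $k\le B$. The last condition is natural, since a CEG has no more colours than vertices. The memory is then $O(mw\log(mw))$. The trees used to prove Theorem 1 have width at most 3. In one pass they need $\Theta(n)$ bits when numbered and only $O(\log n\log\log n)$ bits when named by histories.

The proof uses only that $\chi$ is a non-zero function from words of length at most $m$ to $\{0,\dots,k\}$, listed on its support. When $\chi$ is the indicator of a set of words, Definition 1 gives the minimal acyclic deterministic automaton of that set. So Theorem 2 also constructs this automaton from an unsorted list of distinct words.

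One might hope to use less memory when only the size of the CEG is wanted. Theorem 3, proved in Appendix A.3, rules this out.

**Theorem 3 (Optimal memory).** *Let $w=2^h\ge16$ and $m\ge4h+2$. Consider history listings of complete binary staged trees of depth $m$, with at most two stages at each depth, whose CEG has width at most $2w$. Any one-pass randomised algorithm that outputs $|V(\mathcal C)|$ with error probability at most $1/3$ uses $\Omega(mw\log w)$ bits. This holds even if the listing is in depth-first order.*

For $4h+2\le m\le w^{O(1)}$, the one-pass memory requirement on these trees is therefore $\Theta(mw\log w)$. It is the same for constructing the CEG as for counting its vertices, and the same for sorted as for unsorted listings.

### 4.1 Related Work

Merging equal subtrees takes linear time when the tree is in memory (Revuz, 1992). The closest work on avoiding the tree is that of Daciuk et al. (2000), discussed in Section 2.1. Their memory bound in terms of the final automaton requires sorted input.

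The closest order-independent method we know is the streaming tensor train algorithm of Kressner et al. (2023). It also forms, at each level, linear combinations that factor into a function of the prefix and a function of the suffix. For tensor ranks $\rho_i$ it stores on the order of $d\sum_i\rho_{i-1}\rho_i$ numbers. The ranks can be smaller than the widths, but they can also equal them, which gives order $mw^2$. Our saving comes from the fact that each history leads to exactly one position. A single suffix function then suffices to name all positions. Table 1 summarises the comparison.

| Method or bound | Listing | Worst-case memory |
|---|---|---|
| Shenvi and Smith (2020) | tree held in memory | $\Omega(2^m)$ bits |
| Daciuk et al. (2000), sorted | histories, sorted | $O(mw\log w)$ bits |
| Daciuk et al. (2000), unsorted | histories, any order | $\Omega(2^m)$ bits |
| Kressner et al. (2023) | histories, any order | $\Theta(mw^2)$ numbers |
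| Theorem 1, every $p$-pass algorithm | numbered | $\Omega(2^m/p)$ bits |
| Theorem 2 | histories, any order | $O(mw\log w)$ bits |
| Theorem 3, every one-pass algorithm | histories | $\Omega(mw\log w)$ bits |

*Table 1: Complete binary trees of depth $m$ with CEGs of width $O(w)$, where $4\log_2w+2\le m\le w^{O(1)}$.*

If time is ignored, small memory is easy to achieve: keep one long hash of $\chi$ and compare it with the hash of every small CEG. That search takes time exponential in the size of the CEG, which Theorem 2 avoids. Automata can also be learned from adaptive queries (Angluin, 1987), or approximately from streams of random samples (Baumgartner and Verwer, 2026). Those are different forms of access.

Several of our tools are established. Comparing decision diagrams by random evaluation goes back to Blum et al. (1980). Lemma 1 below is a leading-monomial argument of the kind used to preserve rank in identity testing (Forbes and Shpilka, 2013). The batching of updates is a transposed Vandermonde product, as in sparse interpolation (Kaltofen and Lakshman, 1988).

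Communication complexity has given lower bounds for queries on streamed trees (Grohe et al., 2007) and for streams that may be rewritten (Demetrescu et al., 2009). For XML, which is read depth first, binary trees can be validated in sublinear memory (Konrad and Magniez, 2013). Theorem 1 concerns binary trees read level by level, with every input promised to have a CEG of logarithmic size.

## 5. Discussion

No stopping criterion or merging rule lets a few sequential passes over numbered edges work in memory close to the size of the CEG. Naming vertices by their histories removes this obstacle, whatever the order of the records. Since (1) is linear, parts of a listing can also be processed on separate machines that share $r,z,t$, and the results added.

The results have limits. Theorem 1 concerns a single sequential listing, and does not apply to random access or to sorting with several large scratch files. Theorem 2 is randomised and requires each vertex to be listed exactly once. Our comparison is theoretical, and we report no implementation.

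Theorem 2 also needs a budget for each level. If only a bound $s$ on $|V(\mathcal C)|$ is known, taking $b_i=s$ gives $O(ms\log s)$ bits for bounded out-degree. We do not know whether the factor $m$ can be removed while keeping one pass and polynomial time.

## Appendix A. Proofs

We use three published results.

**Fact 1** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Alice holds $x\in\{0,1\}^N$ and Bob holds $y\in\{0,1\}^N$, and at most one index $v$ has $x_v=y_v=1$. Any protocol with shared randomness that decides whether such an index exists, with error at most $1/3$, exchanges $\Omega(N)$ bits.

**Fact 2** (Schwartz, 1980; Zippel, 1979). Evaluate a non-zero polynomial of total degree $e$ at independent uniform values from a finite subset $S$ of its field. The result is zero with probability at most $e/|S|$.

**Fact 3** (fast multiplication; see von zur Gathen and Gerhard, 2013, Chapters 8 and 9). Let $b<P$. Two polynomials of degree at most $b$, with coefficients in $\{0,\dots,P-1\}$, can be multiplied over $\mathbb Z$ or $\mathbb F_P$ in time $b(\log P)^{O(1)}$ and $O(b\log P)$ bits. The same bounds hold for inverting a power series with constant term 1 over $\mathbb F_P$ modulo $X^b$.

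### A.1 Proof for Theorem 1

**Lower bound.** A regular listing is specified by the colours and by one bit $f(v)$ for each situation: the edge from $v$ to $2v+f(v)$ has label 1, and the other edge has label 2.

Take an instance of Fact 1 indexed by the $N=2^{m-3}$ situations at depth $m-3$. For each such situation $v$, set

$$f(v)=x_v,\qquad f(2v)=0,\qquad f(2v+1)=y_v .$$

Colour the grandchild $4v+2x_v$ red and the other three grandchildren of $v$ blue. Set $f=0$ at all other situations, and colour depths $0,\dots,m-2$ as in $\mathcal S^*_m$. Bob knows every record at depth $m-2$, and Alice knows every other record.

The path from $v$ to its red grandchild passes through $2v+x_v$, so its first label is 1. Its second label is 1 exactly when $f(2v+x_v)=0$, and $f(2v+x_v)=x_vy_v$. Hence the path reads $11$ if $x_vy_v=0$ and $12$ if $x_vy_v=1$.

If there is no common index, the staged tree is $\mathcal S^*_m$, and its CEG has $m+3$ vertices. If there is exactly one, the positions are as follows.

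- There are two at depth $m-1$.
- There are three at depth $m-2$. In label order, their children are (red, blue), (blue, red) and (blue, blue). The first of these occurs because $N\ge2$.
- There are two at each depth $1,\dots,m-3$, according to whether the subtree contains the exceptional situation.
- There is one at the root.

With the sink, this gives $2m+1$ vertices, which differs from $m+3$. Both cases satisfy the promise, and either task in the theorem distinguishes them.

Alice and Bob simulate the algorithm on their own records, each keeping whatever is written over them. Bob's records are consecutive, and the first and last records belong to Alice. A pass in either direction therefore requires two transfers of the memory state. The protocol exchanges $O(pM)$ bits, and Fact 1 gives $pM=\Omega(N)=\Omega(n)$.

**Upper bound.** Let $j=\min\{m-1,\lfloor\log_2p\rfloor\}$. Use one pass for each of the $2^j$ subtrees rooted at depth $j$, in numerical order. In that pass, store the records of the subtree and of its ancestors. Each takes $O(1)$ bits, given a table of the two colours at each depth. Together with this table, they take $O(n/p+m\log m)$ bits.

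These records allow a post-order traversal of the whole tree to be continued from one pass to the next. On finishing a situation, look up the triple consisting of its colour and the positions of its children in label order. Add a new position if the triple is new. By induction on height, two situations receive the same position exactly when their subtrees are isomorphic. The table of positions and the traversal stack each have $O(m)$ entries of $O(\log m)$ bits. ∎

### A.2 Proof for Theorem 2

We first show that $w_i$ equations suffice at level $i$, however the histories are divided among the positions.

**Lemma 1.** *Let $X_1,\dots,X_w$ be disjoint non-empty subsets of $[d]^i$. Let $A$ be the $w\times w$ matrix with entries*

$$A_{a,j}=\sum_{u\in X_j}z^u(t^u)^a,\qquad 0\le a<w,\quad 1\le j\le w.$$

*Then $\det A$ is a non-zero polynomial in $\mathbb F[z,t]$ of degree at most $d\,i\,w^2$.*

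*Proof.* Regard words of length $i$ as integer vectors. Expanding by linearity in each column and using Vandermonde's formula gives

$$\det A=\sum_{u^{(1)}\in X_1,\ \dots,\ u^{(w)}\in X_w}z^{\,u^{(1)}+\dots+u^{(w)}}\prod_{j<j'}\big(t^{u^{(j')}}-t^{u^{(j)}}\big).$$

Choose the lexicographically largest element of each $X_j$. Lexicographic order is compatible with addition, so every other choice has a strictly smaller sum. The coefficient of the corresponding monomial in $z$ is therefore a single product from the display. The sets are disjoint, so each factor is a difference of distinct monomials in $t$. Hence this coefficient is non-zero.

Each entry of $A$ has degree at most $d\,i\,w$, which gives the degree bound. ∎

**The good event.** Let $I\le m$ be the largest index such that $w_i\le b_i$ for all $i\le I$. It exists because $w_0=1$. Both $I$ and the sets $D_i$ depend only on the input. Consider two conditions:

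- (a) $\beta$ is injective on $\{0\}\cup D_1\cup\dots\cup D_{I+1}$;
- (b) the matrix of (3) is invertible for every $i\le I$ with $w_i\ge1$.

Every vertex in (a) is the head of an edge leaving $D_0\cup\dots\cup D_I$. So the set in (a) has at most $dB+1$ elements and at most $(dB)^2$ pairs. Labels are positive, so distinct words give distinct monomials $r^v$, even when their lengths differ. Also $P>k$. The fingerprints of two distinct residuals therefore differ by a non-zero polynomial in $r$, of degree at most $dm\le dB$. By Fact 2, (a) fails with probability at most $(dB)^3/(P-1)$.

The sets $\{u\in[d]^i:\chi_u=q\}$ for $q\in D_i$ are disjoint and non-empty. By Lemma 1 and Fact 2, (b) fails with probability at most

$$\sum_{i\le I}\frac{d\,m\,w_i^2}{P-1}\le\frac{dB^3}{P-1}.$$

Since $P-1\ge2K^3$, both conditions hold with probability at least $1-\delta$.

**Correctness.** Assume (a) and (b). We show by induction that, at the start of iteration $i\le I$, the algorithm has:

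- exactly the vertices of $D_0\cup\dots\cup D_i$, with every non-root vertex named by its fingerprint;
- the correct signatures, colours and outgoing edges of the vertices in $D_0\cup\dots\cup D_{i-1}$.

This is clear for $i=0$.

The words $u$ with $\chi_u\neq0$ correspond bijectively to the paths from the root of $\mathcal C$. A path of length $j\le i$ ends in $D_0\cup\dots\cup D_j$ and uses only edges leaving $D_0\cup\dots\cup D_{j-1}$. These edges are known, so (2) computes $\alpha_{i,a}$ correctly.

Grouping the terms of (1) by the residual $\chi_u$ shows that the true signatures satisfy (3). The subtracted sum accounts for vertices that are also reached by shorter paths, as can happen in a non-stratified tree. By (b), the solution is unique, so the algorithm finds the true signatures of $D_i$.

For $q\in D_i$, condition (a) says that $\sigma(q)_l=0$ exactly when $q_l=0$. It also says that a non-zero $\sigma(q)_l$ matches an existing name exactly when $q_l$ is that vertex. The residual $q_l$ is never the root, because the longest word in its support is shorter than the longest word in the support of $\chi$. Thus the correct edges are drawn, and the new vertices are exactly $D_{i+1}$. This completes the induction.

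If $D_{i+1}$ is empty, as it is for $i=m$, all later sets are empty too and the graph returned is $\mathcal C$. If some budget is exceeded, the first such index is $I+1$, and it is reported at the end of iteration $I$.

**Cost of the pass.** The prime $P$ and a generator $\gamma$ of $\mathbb F\setminus\{0\}$ can be found by trial in time $K^{O(1)}$ and $O(\log K)$ bits. Draw $r_j$ as $\gamma^{e_j}$, with $e_j$ uniform in $\{0,\dots,P-2\}$, and retain the $e_j$. The random choices, the current record and the vectors (1) occupy $O(dB\log K)$ bits, since $m<B$.

Consider a record $(x,c)$ with $|x|=\ell$. The values $z^u$ and $t^u$ for its prefixes are computed successively. For the suffix $v=x_{i+1}\cdots x_\ell$ we have

$$r^v=\gamma^{\,e_1x_{i+1}+\dots+e_{\ell-i}x_\ell}.$$

All these exponents are coefficients of the single integer polynomial $\big(\sum_{j\le\ell}e_jX^{\ell-j}\big)\big(\sum_{j\le\ell}x_jX^j\big)$. By Fact 3, the record is therefore converted in time $(\ell+1)(\log K)^{O(1)}$ into $\ell+1$ instructions. Each has the form "add $\omega\tau^a$ to one coordinate of $Y_{i,a}$ for all $a<b_i$".

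For each $i$ and each coordinate, keep a buffer of up to $b_i$ pairs $(\omega,\tau)$. Empty it when it is full and at the end of the pass. The required sums $\sum\omega\tau^a$ are the first $b_i$ coefficients of the power series

$$\sum_{(\omega,\tau)}\frac{\omega}{1-\tau X}.$$

Add these fractions in pairs, keeping only the current round, and then divide the final numerator by the final denominator. By Fact 3 this takes time $b_i(\log K)^{O(1)}$ and $O(b_i\log K)$ bits. The buffers hold $O(dB)$ field elements in total, and the pass takes time $(L+dB)(\log K)^{O(1)}$.

**Cost of the reconstruction.** The graph, the signatures and the right-hand sides of (3) occupy $O(dB\log K)$ bits. The matrix $A$ of (3) is never stored. Recursion (2) generates any one of its rows in polynomial time with $O(B)$ field elements, so $A$ can be applied to a vector within the same bounds.

Compute $\operatorname{tr}(A^j)$ for $j=1,\dots,w_i$ by applying $A$ repeatedly to one unit vector at a time. Since $P>w_i$, Newton's identities give the characteristic polynomial of $A$. Its constant term shows whether $A$ is invertible. If it is, the Cayley–Hamilton theorem expresses $A^{-1}$ as a polynomial in $A$, which we apply to each of the $d+1$ right-hand sides by Horner's rule. This is Le Verrier's method. It uses $O(B)$ further field elements and time $K^{O(1)}$. ∎

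### A.3 Proof for Theorem 3

Alice will encode $\Omega(mw\log w)$ random bits in the first half of a staged tree. We show that these bits can be recovered from the memory state by trying different second halves.

**A code.** For functions $G,H:[w]\to[w]$, let $\operatorname{agr}(G,H)$ be the number of points at which they agree. At most $2^ww^{w/2}$ functions agree with a given one at $w/2$ or more points. Greedy selection therefore gives a family $\Gamma$, any two members of which differ at more than $w/2$ points, with

$$|\Gamma|\ge w^{w/2}2^{-w}\ge w^{w/4}.$$

Let $\pi_G(H)$ be the parity of $\operatorname{agr}(G,H)$. Take distinct $G,G'\in\Gamma$ and a uniformly random $H$. Each point at which $G$ and $G'$ differ changes the parity of $\pi_G(H)+\pi_{G'}(H)$ with probability $2/w$, independently of the others. The remaining points do not change it. Hence

$$\mathbb E\,(-1)^{\pi_G(H)+\pi_{G'}(H)}\le(1-4/w)^{w/2}\le e^{-2}.$$

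It follows that

$$\Pr_H\big[\pi_G(H)\ne\pi_{G'}(H)\big]\ge\frac{1-e^{-2}}{2}>\frac25. \tag{4}$$

**Alice's half.** Each situation will be white or black, and situations at different depths are in different stages. Put $J=m-h$. Alice draws $G_{h+1},\dots,G_{J-1}$ independently and uniformly from $\Gamma$. There are $m-2h-1\ge m/2$ of these functions.

Define subtrees $A_{j,q}$, to be rooted at depth $j$, for $q\in[w]$.

- $A_{J,q}$ is a complete binary tree of height $h$. Each of its $h$ levels of situations is entirely white or entirely black, according to the $h$ binary digits of $q-1$.
- For $h+1\le j<J$, the tree $A_{j,q}$ has a white root. Label 1 leads to a copy of $A_{j+1,q}$, and label 2 leads to a copy of $A_{j+1,G_j(q)}$.

By downward induction along the edges labelled 1, the $w$ trees $A_{j,q}$ are pairwise non-isomorphic for each $j$.

Alice lists the white root of the whole tree and the subtree below its edge labelled 1. This subtree is white at depths $1,\dots,h$, and its $w$ vertices at depth $h+1$ carry $A_{h+1,1},\dots,A_{h+1,w}$. Every $A_{j,q}$ occurs in it. At each depth its number of positions is at most $w$ and does not depend on the functions drawn.

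**Bob's half.** Fix $j$ with $h+1\le j<J$. Suppose that Bob knows $G_{j+1},\dots,G_{J-1}$, and hence the trees $A_{j+1,q}$. For any $H:[w]\to[w]$, let $A'_q$ have a white root, with label 1 leading to $A_{j+1,q}$ and label 2 leading to $A_{j+1,H(q)}$.

Bob lists the subtree below the root edge labelled 2. It is black at depths $1,\dots,j-1$. A vertex at depth $j$ carries $A'_q$, where $q$ is encoded by labels $2,\dots,h+1$ of its history. Both players list their records in depth-first order.

The trees $A'_q$ are pairwise non-isomorphic. So at each depth $1\le i<j$, Bob contributes $\min\{2^{i-1},w\}$ positions, all distinguished from Alice's by colour. Beyond depth $j$ he contributes nothing new. At depth $j$, the tree $A'_q$ is isomorphic to $A_{j,q'}$ exactly when $q'=q$ and $H(q)=G_j(q)$. Subtrees at different depths have different heights and are never isomorphic. Thus the width is at most $2w$, and

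$$|V(\mathcal C)|=c_j-\operatorname{agr}(G_j,H), \tag{5}$$

where $c_j$ depends only on $m$, $w$ and $j$.

**Recovery.** Suppose the algorithm uses $M$ bits. Run a constant number of copies and take the majority answer, reducing the error probability to $1/100$. Let $R$ be all the random bits of these copies, and let $Z$ be their $O(M)$ bits of memory after Alice's records.

From $Z$, $R$ and $G_{j+1},\dots,G_{J-1}$, Bob can finish the run for every $H$. By (5) he obtains a guess for each $\pi_{G_j}(H)$. The expected fraction of wrong guesses is at most $1/100$. By Markov's inequality, this fraction is below $1/5$ with probability at least $19/20$. In that event, (4) shows that $G_j$ is the unique member of $\Gamma$ whose parities are closest to the guesses.

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Fano's inequality gives

$$\mathsf H(G_j\mid Z,R,G_{j+1},\dots,G_{J-1})\le1+\tfrac1{20}\log_2|\Gamma|.$$

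The functions $G_j$ are independent of each other and of $R$. The chain rule now yields

$$O(M)\ \ge\ \mathsf I(G_{h+1},\dots,G_{J-1};Z\mid R)\ \ge\ \frac m2\Big(\frac{19}{20}\cdot\frac w4\log_2w-1\Big).$$

Hence $M=\Omega(mw\log w)$. ∎
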